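# Average Consensus on Strongly Connected Digraphs: A Short Proof by Meeting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Cai and Ishii for their two surplus-based averaging algorithms, deterministic and gossip. These state that, for fixed weights and a sufficiently small parameter $\epsilon>0$, average consensus is achieved exactly when the digraph is strongly connected. One Lyapunov function serves both algorithms. It adds to a weighted sum of squared errors a term that charges each pair of opposite surpluses for the expected time until they meet. Two one-step estimates then give deterministic, mean-square and almost sure convergence, with an explicit (conservative) range for $\epsilon$ and a geometric rate. No spectral analysis is used.

## I. Introduction

This paper gives an elementary convergence proof for surplus-based *average consensus*, in which agents linked by one-way channels compute the mean of their initial states.

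The classical synchronous and gossip algorithms [2], [3] preserve the state sum, and for this they need a balanced or undirected network. Cai and Ishii [1] removed the restriction. Each agent records its state changes in a *surplus*, passes surplus to its neighbors, and feeds a small fraction back into its state. Their main results (Theorems 1 and 2 and Corollary 1 of [1]) say that strong connectivity is necessary and sufficient when the feedback parameter $\epsilon$ is small enough.

We know of two lines of proof for results of this kind. The original one differentiates a multiple semi-simple eigenvalue with respect to $\epsilon$. It treats a double eigenvalue of a $2n\times2n$ matrix in the synchronous case, and a quadruple eigenvalue of a $4n^2\times4n^2$ matrix in the gossip case. Almost sure convergence then comes from the theory of jump linear systems. Wu and Rabbat [4] apply the perturbation method to broadcast gossip.

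The second line views the synchronous algorithm as the $\mathcal{AB}$, or push-pull, gradient method for quadratic costs [5]–[7]; the connection is pointed out in [6]. One constructs contraction norms for the two mixing matrices, derives coupled inequalities for at least three errors, and bounds the spectral radius of their coefficient matrix. Reference [7] also analyzes, separately, a gossip scheme of its own. Direct Lyapunov proofs are known for other versions of the algorithm: one that switches to keep surpluses nonnegative [8], a quantized one [9], and gradient tracking with doubly stochastic weights [10].

Our approach rests on a sign observation. If the agents agree on a value above the true average, the total surplus is negative, and feeding it back moves them the right way. The obstruction is the simultaneous presence of surplus of both signs. But opposite surpluses cancel when they reach the same node. We therefore use the function

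$$
W=\sum_i\pi_i(x_i-x_a)^2+2\epsilon\sum_{i,j}h_{ij}\,s_i^+s_j^- .
$$

Here $x_a$ is the initial average, $\pi$ is a stationary distribution, and $h_{ij}$ is the expected meeting time of two tokens that travel as surplus does. For small $\epsilon$, the expectation of $W$ decreases at every step. The same calculation covers both algorithms, without eigenvalue perturbation, Kronecker products, contraction norms or a comparison matrix. The only result we quote is that an irreducible finite Markov chain has a positive stationary distribution.

The ingredients have precedents. The first term of $W$ and its decrease under averaging are standard [11], [12]. Meeting times are used to bound convergence times in quantized consensus [13], [14]. The form of the second term is modeled on Glimm's interaction potential for conservation laws [15]. Our contribution is to combine these ideas so that the second term cancels the one harmful term produced by the first.

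Section II fixes the model. Section III describes the algorithms and proves the theorem. Section IV evaluates the bound on $\epsilon$ for cycles, and Section V concludes.

*Notation.* We write $\mathbf 1$ for the all-ones vector and $f_1,\dots,f_n$ for the standard basis of $\mathbb R^n$. A norm $\|\cdot\|$ without subscript is the $1$-norm. Vector inequalities, the absolute value $|y|$, and the parts $y^\pm:=\max(\pm y,0)$ are entrywise.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without selfloops on $\mathcal V=\{1,\dots,n\}$, where $n\ge2$. An edge $(j,i)$ allows node $j$ to send to node $i$. The digraph is *strongly connected* if it contains a directed path from each node to each other node.

At time $k=0,1,\dots$, node $i$ holds a real state $x_i(k)$ and a real surplus $s_i(k)$, with $s(0)=0$. Put $x_a:=\mathbf 1^Tx(0)/n$ and

$$
e(k):=\|x(k)-x_a\mathbf 1\|_2^2+\|s(k)\|_2^2 .
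$$

**Definition 1.** A deterministic algorithm achieves *average consensus* if $e(k)\to0$ for every $x(0)$.

**Definition 2.** A randomized algorithm achieves *mean-square average consensus* if $E[e(k)]\to0$ for every $x(0)$. It achieves *almost sure average consensus* if, for every $x(0)$, $e(k)\to0$ with probability one.

*Problem.* Determine the digraphs on which the algorithms of [1] have these properties for all small $\epsilon>0$.

## III. Averaging in Synchronous and Asynchronous Networks

### A. Algorithm Description

Both algorithms of [1] have the form

$$
\begin{aligned}
x(k+1)&=P(k)x(k)+\epsilon D(k)s(k),\\
s(k+1)&=S(k)s(k)-\big(x(k+1)-x(k)\big),
\end{aligned}\tag{1}
$$

where the triples $(P(k),S(k),D(k))$ are independent copies of a triple $(P,S,D)$ that takes finitely many values. Our $P$ is the matrix $I-L$ of [1].

*Deterministic algorithm.* Each edge $(j,i)$ has an updating weight $a_{ij}>0$ and a sending weight $b_{ji}>0$. All other weights are zero, and $\sum_ja_{ij}<1$, $\sum_ib_{ji}<1$. The triple is constant, with $D=I$ and, for $i\ne j$,

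$$
P_{ij}=a_{ij},\qquad P_{ii}=1-\sum_la_{il},\qquad S_{ij}=b_{ji},\qquad S_{jj}=1-\sum_lb_{jl}.
$$

*Gossip algorithm.* Each edge $(j,i)$ has a weight $w_{ij}\in(0,1)$. One edge is drawn per step, $(j,i)$ having probability $p_{ij}>0$, and then

$$
P=I+w_{ij}f_i(f_j-f_i)^T,\qquad S=I+(f_i-f_j)f_j^T,\qquad D=w_{ij}f_if_i^T .
$$

We use only the following common properties.

- **(C1)** $P$ is row stochastic, $S$ is column stochastic, and $D$ is diagonal with entries in $[0,1]$. For $i\ne j$, $P_{ij}=S_{ij}=0$ unless $(j,i)\in\mathcal E$.
- **(C2)** $0<E[P_{ii}P_{ij}]\le E[D_{ii}]$ for every edge $(j,i)$.
- **(C3)** $E[S_{ij}S_{ll}]>0$ for every edge $(j,i)$ and every node $l\ne j$.

Property (C1) is immediate. In the deterministic case so are (C2) and (C3), because $P$ and $S$ have positive diagonals. In the gossip case, $E[P_{ii}P_{ij}]=p_{ij}w_{ij}(1-w_{ij})$ and $E[D_{ii}]\ge p_{ij}w_{ij}$, while $S_{ij}=S_{ll}=1$ whenever $(j,i)$ is drawn.

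### B. Convergence Result

The following statement contains Theorems 1 and 2 and Corollary 1 of [1].

**Theorem 1.** *Fix either algorithm, with its weights and probabilities. If $\mathcal G$ is strongly connected, there is $\bar\epsilon>0$ such that*

$$
\sum_{k\ge0}E[e(k)]<\infty\qquad\text{for all }\epsilon\in(0,\bar\epsilon)\text{ and all }x(0). \tag{2}
$$

*For these $\epsilon$, the deterministic algorithm achieves average consensus, and the gossip algorithm achieves mean-square and almost sure average consensus. If $\mathcal G$ is not strongly connected, each of these properties fails for every $\epsilon>0$.*

The threshold depends on two constants, which we now define for strongly connected $\mathcal G$.

By (C2), the stochastic matrix $E[P]$ is irreducible. Hence there is a probability vector $\pi$ with positive entries such that $\pi^TE[P]=\pi^T$ [16, Section 1.7]. Set

$$
\gamma:=\frac1n\min_{(j,i)\in\mathcal E}\pi_iE[P_{ii}P_{ij}]\in(0,1].
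$$

Next consider two tokens on $\mathcal V$ that move in one step from the positions $(i,j)$ to $(i',j')$ with probability $E[S_{i'i}S_{j'j}]$. This defines a Markov chain, since $S$ is column stochastic. Let $h_{ij}$ be the expected time until tokens started at $i$ and $j$ first occupy the same node, so that $h_{ii}=0$. Set

$$
H:=[h_{ij}],\qquad \tau:=\max_{i,j}h_{ij}\ge1 .
$$

Lemma 1 below shows that $\tau$ is finite.

**Proposition 1.** *Let $\mathcal G$ be strongly connected. For either algorithm, Theorem 1 holds with*

$$
\bar\epsilon=\Big(\frac{\gamma}{9n\tau}\Big)^2. \tag{3}
$$

*Moreover, if $0<\epsilon<\bar\epsilon$ and $c:=\gamma-9n\tau\sqrt\epsilon$, then*

$$
E[e(k)]\le\frac{4n^2}{c\epsilon}\Big(1-\frac{c\epsilon}{3}\Big)^ke(0)\qquad\text{for all }k\ge0 .
$$

### C. Proof of Theorem 1

In the three lemmas, $\mathcal G$ is strongly connected.

**Lemma 1.** *The $h_{ij}$ are finite, and $E[S^THS]_{ij}=h_{ij}-1$ for $i\ne j$.*

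*Proof.* By (C3), with positive probability the first token follows a shortest path to the second while the second stays where it is. So there is $\eta>0$ such that, from any positions, the tokens meet within $n-1$ steps with probability at least $\eta$. Thus $h_{ij}\le(n-1)/\eta$. For $i\ne j$, conditioning on the first step gives $h_{ij}=1+\sum_{i',j'}E[S_{i'i}S_{j'j}]\,h_{i'j'}$. ∎

For the next two lemmas, assume $0<\sqrt\epsilon\le1/(2n)$. Fix $(x,s)$ with $\mathbf 1^T(x+s)=0$, and let $(x',s')$ be the result of one step of (1). Define

$$
V(x):=\sum_i\pi_ix_i^2,\qquad U(s):=(s^+)^THs^-,
$$

$$
\sigma_\pm:=\|s^\pm\|,\qquad \delta:=\max_ix_i-\min_ix_i,\qquad R:=\big(\delta^2+\epsilon\|s\|^2\big)^{1/2}.
$$

The product $\sigma_+\sigma_-$ will appear in the two estimates with opposite signs.

**Lemma 2.** $E[V(x')]\le V(x)-\gamma R^2+2\epsilon\sigma_+\sigma_-+2\sqrt\epsilon\,R^2$.

*Proof.* Expand the square:

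$$
V(x')=V(Px)+2\epsilon\sum_i\pi_i(Px)_iD_{ii}s_i+\epsilon^2V(Ds). \tag{4}
$$

For the first term, the variance identity for row $i$ of $P$ gives

$$
\sum_jP_{ij}x_j^2-(Px)_i^2=\sum_{j<l}P_{ij}P_{il}(x_j-x_l)^2\ge\sum_{j\ne i}P_{ii}P_{ij}(x_i-x_j)^2 .
$$

Multiply by $\pi_i$, sum over $i$, and take expectations. Since $\pi^TE[P]=\pi^T$,

$$
V(x)-E[V(Px)]\ge n\gamma\sum_{(j,i)\in\mathcal E}(x_i-x_j)^2\ge\gamma\delta^2. \tag{5}
$$

The last step is the Cauchy–Schwarz inequality along a shortest path from a node of smallest state to a node of largest state.

For the second term, let $\bar x:=\mathbf 1^Tx/n=(\sigma_--\sigma_+)/n$ and $u_i:=\pi_iE[D_{ii}]$. Both $(Px)_i$ and $\bar x$ are convex combinations of the states, so they differ by at most $\delta$. Hence

$$
E\Big[\sum_i\pi_i(Px)_iD_{ii}s_i\Big]\le\bar x\,u^Ts+\delta\|s\| . \tag{6}
$$

Every node has an incoming edge, so (C1) and (C2) give $n\gamma\le u_i\le1$. Therefore

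$$
\bar x\,u^Ts=\frac{(\sigma_--\sigma_+)(u^Ts^+-u^Ts^-)}{n}\le\frac2n\sigma_+\sigma_--\gamma(\sigma_+^2+\sigma_-^2)\le\sigma_+\sigma_--\frac\gamma2\|s\|^2. \tag{7}
$$

Insert (5)–(7) and $V(Ds)\le\|s\|^2$ into (4) to obtain

$$
E[V(x')]\le V(x)-\gamma R^2+2\epsilon\sigma_+\sigma_-+2\epsilon\delta\|s\|+\epsilon^2\|s\|^2 .
$$

Each of the last two terms is at most $\sqrt\epsilon\,R^2$. ∎

**Lemma 3.** $\epsilon E[U(s')]\le\epsilon U(s)-\epsilon\sigma_+\sigma_-+4n\tau\sqrt\epsilon\,R^2$.

*Proof.* Let $d:=|x'-x|$, so that $\|d\|\le n\delta+\epsilon\|s\|\le2nR$. From (1) we have $(s')^\pm\le Ss^\pm+d$. The entries of $H$ lie in $[0,\tau]$, and $\|Ss^\pm\|=\sigma_\pm$, so

$$
U(s')\le(s^+)^TS^THS\,s^-+\tau\|d\|\big(\|s\|+\|d\|\big).
$$

Since $s_i^+s_i^-=0$, Lemma 1 shows that the first term has expectation

$$
\sum_{i\ne j}(h_{ij}-1)s_i^+s_j^-=U(s)-\sigma_+\sigma_- .
$$

Also $\sqrt\epsilon\|s\|\le R$ and $\sqrt\epsilon\|d\|\le R$. Thus $\epsilon$ times the second term is at most $\sqrt\epsilon\,\tau\cdot2nR\cdot2R$. ∎

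*Proof of Theorem 1.* (Necessity) This is the closed-set argument of [1]. Suppose that node $i$ cannot be reached from some other node. Let $\mathcal C$ consist of $i$ and all nodes from which $i$ can be reached. Then $\mathcal C\ne\mathcal V$, and no edge enters $\mathcal C$ from outside. Start with state $0$ on $\mathcal C$ and state $1$ elsewhere. By (C1), all states and surpluses on $\mathcal C$ remain zero on every sample path. Hence $e(k)\ge x_a^2>0$ for all $k$.

(Sufficiency) Let $0<\epsilon<\bar\epsilon$, with $\bar\epsilon$ as in (3). Then $\sqrt\epsilon\le1/(2n)$ and $c=\gamma-9n\tau\sqrt\epsilon>0$. Subtracting a constant from all states preserves (1), so we may assume $x_a=0$. Since $S$ is column stochastic, $\mathbf 1^T(x(k)+s(k))=0$ for all $k$.

Put $W:=V(x)+2\epsilon U(s)\ge0$, and write $W(k)$ and $R(k)$ for the values at time $k$. The triple used at time $k$ is independent of $(x(k),s(k))$, so Lemmas 2 and 3 apply conditionally on this pair. Add the inequality of Lemma 2 to twice that of Lemma 3. The terms in $\sigma_+\sigma_-$ cancel, and $2+8n\tau\le9n\tau$, so

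$$
E[W(k+1)]\le E[W(k)]-c\,E[R(k)^2]. \tag{8}
$$

Summing gives $\sum_kE[R(k)^2]\le W(0)/c$.

Finally, $|x_i|\le\delta+|\bar x|\le\delta+\|s\|/n$. Hence $\|x\|+\|s\|\le n\delta+2\|s\|\le2nR/\sqrt\epsilon$, and

$$
e(k)\le4n^2R(k)^2/\epsilon. \tag{9}
$$

This proves (2), and in particular $E[e(k)]\to0$. By monotone convergence, $\sum_ke(k)$ has finite expectation. It is therefore finite with probability one, and $e(k)\to0$ almost surely. For the deterministic algorithm, $E[e(k)]=e(k)$. ∎

**Remark 1.** The transition matrix of the two tokens is the transpose of $E[S\otimes S]$. The proof of Lemma 6 in the arXiv version of [1] asserts that this matrix is irreducible for the gossip algorithm. That assertion fails, because gossip tokens never separate once they have met. Our proof needs only that they can meet.

### D. Proof of Proposition 1

The threshold (3) was established above. For the rate, again take $x_a=0$. Using $|x_i|\le\delta+\|s\|$, $\sigma_+\sigma_-\le\|s\|^2/4$ and $\epsilon\tau\le1$, we get

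$$
W\le(\delta+\|s\|)^2+\tfrac12\|s\|^2\le3R^2/\epsilon .
$$

So (8) yields $E[W(k)]\le(1-c\epsilon/3)^kW(0)$, where $W(0)=V(x(0))\le e(0)$. Since $W\ge0$, (8) also gives $c\,E[R(k)^2]\le E[W(k)]$. Combining these bounds with (9) completes the proof. ∎

## IV. A Special Topology: Cyclic Digraphs

We illustrate (3) on the directed cycle with $n$ nodes. Take all weights equal to $1/2$ and, for gossip, draw edges uniformly. Then $\pi=\mathbf 1/n$.

Until the tokens meet, the gap between them increases by one with probability $q$, decreases by one with probability $q$, and otherwise stays the same. Here $q=1/4$ for the deterministic algorithm and $q=1/n$ for gossip. The expected time for a gap $l$ to reach $0$ or $n$ is $l(n-l)/(2q)$, which gives the following values.

| Algorithm | $\gamma$ | $\tau$ at most | $\bar\epsilon$ at least |
|---|---|---|---|
| Deterministic | $1/(4n^2)$ | $n^2/2$ | $1/(324\,n^{10})$ |
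| Gossip | $1/(4n^3)$ | $n^3/8$ | $4/(81\,n^{14})$ |

These bounds are polynomial in $1/n$. The general deterministic bound of [1, Proposition 1] is at most $(20+8n)^{-n}$, and [1] gives no explicit bound for gossip. Still, (3) is conservative. It does not recover the bounds that [1, Section V] obtains for balanced digraphs with special weights, and we do not claim that it improves the general bound on every network.

## V. Conclusions

The convergence theorems of Cai and Ishii follow from the single inequality (8). Up to terms that are negligible for small $\epsilon$, the weighted squared error can grow only through the product of the positive and negative surplus masses. The meeting-time potential decreases by that same product. The argument uses only (C1)–(C3), so it applies to any i.i.d. scheme of the form (1) with these properties. It does not determine the largest admissible $\epsilon$.

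## References

[1] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, 2012. Statement numbers refer to arXiv:1203.2563.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] S. Wu and M. G. Rabbat, "Broadcast gossip algorithms for consensus on strongly connected digraphs," arXiv:1208.4895.

[5] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[6] R. Xin and U. A. Khan, "Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking," arXiv:1808.02942.

[7] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," arXiv:1810.06653.

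[8] K. Cai and H. Ishii, "Average consensus on arbitrary strongly connected digraphs with time-varying topologies," arXiv:1305.7182.

[9] K. Cai and H. Ishii, "Convergence time analysis of quantized gossip consensus on digraphs," arXiv:1105.1668.

[10] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271.

[11] B. Touri and A. Nedić, "On ergodicity, infinite flow, and consensus in random models," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585.

[13] M. Zhu and S. Martínez, "On the convergence time of asynchronous distributed quantized averaging algorithms," arXiv:1002.2246.

[14] T. Başar, S. R. Etesami, and A. Olshevsky, "Convergence time of quantized Metropolis consensus over time-varying networks," arXiv:1504.01438.

[15] J. Glimm, "Solutions in the large for nonlinear hyperbolic systems of equations," *Comm. Pure Appl. Math.*, vol. 18, 1965.

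[16] J. R. Norris, *Markov Chains*, Cambridge University Press, 1997.
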